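# On the Limits of Topological Duality in Markets with Independent Returns

Claude

*Autonomous unpublished manuscript*

Zălinescu showed that no-arbitrage conditions do not ensure zero duality gap between a linear conic program and its topological dual in the sense of Clark. We find out exactly when the gap is zero in the arbitrage pricing model. Here the cone is the positive cone of $\mathbb L^p$, $1<p<\infty$, and the market is spanned by cash and a sequence of independent returns having an equivalent martingale measure with density in the dual space. The gap vanishes for all claims if and only if the classical interiority condition holds. For $p\ge2$ this means that the positive and negative parts of the centered returns have uniformly comparable norms. For bounded claims we obtain a different exact criterion. When the returns are bounded and centered, the exponents $p$ with no gap form an $F_\sigma$ set, and every $F_\sigma$ subset of $(1,\infty)$ occurs. Moreover, the gap of one bounded claim can be any bounded nonnegative nondecreasing function of $p$.

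*Key words*: conic programming; counterexample; duality gap; hedging prices; arbitrage pricing model

*MSC subject classification*: Primary: 90C05, 90C46; secondary: 91G15, 60G50

---

**1. Introduction.** A duality gap in conic programming can be removed by closing a suitable cone. Clark [3] proposed to close only a linear subspace, the range of the adjoint operator, and stated that under no-arbitrage conditions the resulting *topological dual* has the same value as the primal problem. Zălinescu [14] gave counterexamples and obtained correct versions under finite-dimensionality assumptions.

The cones in those counterexamples either are not closed or contain an infinite-dimensional subspace, and the dual problems are infeasible. One could therefore still hope to extend Propositions 2.2 and 2.3 of Zălinescu [14] to the usual cones and markets of mathematical finance. In this note we determine how far such an extension goes in the arbitrage pricing model of Ross [12] with independent returns. Section 2 treats arbitrary claims and §3 bounded claims. In §4 we describe how the answer can depend on the topology used for the closure. For instance, there is a market of independent returns, each taking at most six values, for which Clark's theorem holds in $\mathbb L^p$, $1<p<\infty$, exactly when $p$ is rational.

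Let $(\Omega,\mathcal F,\mathbb P)$ be a probability space, $1<p<\infty$, and $p':=p/(p-1)$. We pair $X:=\mathbb L^p$ and $Y:=\mathbb L^{p'}$ by $\langle x,y\rangle:=\mathbb E[xy]$, and write $\|\cdot\|$ for their norms. The elements of $X$ are called *claims*. Their cone is $K:=\mathbb L^p_+$, so $K^\circ=\mathbb L^{p'}_+$. Relations between random variables hold almost surely (a.s.), $x^\pm:=\max(\pm x,0)$, and $\operatorname{supp}x$ is the support of the law of $x$.

Throughout we assume the following.

- The *returns* $R_1,R_2,\ldots\in X$ are independent and nonconstant.
- There is $\bar y\in Y$ with $\bar y>0$, $\mathbb E\bar y=1$ and $\mathbb E[\bar yR_i]=0$ for all $i$.

If the returns are centered we take $\bar y=1$. Set
$$M:=\operatorname{span}\{1,R_1,R_2,\ldots\},\qquad L:=\operatorname{cl}M,\qquad \pi(l):=\langle l,\bar y\rangle .$$
Then $M=\operatorname{Im}A^*$ for $Ay:=(\mathbb Ey,\mathbb E[yR_1],\ldots)\in\mathbb R^{\mathbb N}$. For a claim $x$, the primal problem and its topological dual have the values
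$$\alpha(x):=\sup\{\langle x,y\rangle\mid y\in\mathcal P\},\qquad \beta(x):=\inf\{\pi(l)\mid l\in L,\ l\ge x\},$$
where $\mathcal P:=(\bar y+L^\perp)\cap K^\circ$ and $\inf\varnothing:=\infty$. Clearly $-\infty<\alpha\le\beta$.

By Zălinescu [14, Proposition 2.1], if $\alpha(x)<\infty$ then $(\alpha(x),-x)$ is in the weak closure of $(\mathbb R_+\times K)+\{(\pi(l),-l)\mid l\in L\}$. This set is convex and $M$ is dense in $L$, so there are $l_n\in M$ with
$$\|(x-l_n)^+\|\to0,\qquad \limsup\pi(l_n)\le\alpha(x).\tag{1}$$

We also set $\varepsilon_i:=R_i-\mathbb ER_i$, $\mathcal S:=\operatorname{span}\{\varepsilon_i\mid i\ge1\}$ and $\mathcal F_N:=\sigma(R_1,\ldots,R_N)$. The operator $\mathbb E[\,\cdot\mid\mathcal F_N]$ maps $L$ into $\operatorname{span}\{1,\varepsilon_1,\ldots,\varepsilon_N\}$. By martingale convergence, each $l\in L$ has a norm convergent expansion
$$l=\mathbb El+\sum_{i\ge1}h_i\varepsilon_i.\tag{2}$$
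The moment estimates that we need are collected in the appendix.

**2. Duality results.** The hypotheses discussed in Zălinescu [14] hold here with little effort.

- Condition A.1, that $\mathcal P$ has a nonzero element, holds because $\bar y\in\mathcal P$.
- Condition A.3, that $L\cap K\cap\ker\pi=\{0\}$, holds because $\bar y>0$.
- Condition B.3′ holds for every claim, because $1\in L$ gives $L^\perp\cap K^\circ=\{0\}$.
- Condition A.2 asks for $x_0\in L$ at which every nonzero $\varphi\in L^*$ that is nonnegative on $L\cap K$ is positive. For bounded returns $x_0=1$ works, since $\|R_i\|_\infty\pm R_i\in L\cap K$.

What decides duality is the first of the next two conditions.

*Condition S.* There is $C>0$ such that $\|S\|\le C\|S^-\|$ for all $S\in\mathcal S$.

*Condition S′.* The ratios $\|\varepsilon_i^+\|/\|\varepsilon_i^-\|$ are bounded away from $0$ and $\infty$.

Taking $S=\pm\varepsilon_i$ shows that Condition S implies Condition S′.

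**Lemma 2.1.** *Assume that Condition S fails. Then there are successive disjoint finite sets $J_k$ of indices and $S_k\in\operatorname{span}\{\varepsilon_i\mid i\in J_k\}$, $k\ge0$, such that*
$$\|S_k\|=1,\qquad \|S_k^-\|+|\pi(S_k)|\le2^{-(k+1)p},\tag{3}$$
*and, for $k\ge1$ and $B_k:=\{S_{k-1}>1\}$,*
$$0<\mathbb P(B_k)\le2^{-kp},\qquad \big\|\big(S_k-k\,\mathbb P(B_k)^{-1/p}\big)^+\big\|\ge\tfrac12.\tag{4}$$

*Proof.* Take $U_n\in\mathcal S$ with $\|U_n\|=1$ and $\|U_n^-\|\to0$. Then $\mathbb E|U_n|=2\mathbb EU_n^-\to0$. For fixed $N$, the variables $\mathbb E[U_n\mid\mathcal F_N]$ lie in a finite-dimensional space and tend to $0$ in $\mathbb L^1$, hence in $X$. After subtracting them and normalizing, we may assume that $U_n\in\operatorname{span}\{\varepsilon_i\mid i>N\}$.

The sequence $(U_n)$ is weakly null in $X$, so $\pi(U_n)\to0$. For every $H>0$ we have $\|\min(U_n^+,H)\|\to0$, whence $\|(U_n-H)^+\|\to1$.

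Now choose $S_k$ recursively so that (3) holds and $\|(S_k-H)^+\|\ge1/2$, where $H=1$ for $k=0$ and $H=k\,\mathbb P(B_k)^{-1/p}$ for $k\ge1$. Since $H\ge1$, we get $0<\mathbb P(B_{k+1})\le\mathbb ES_k^+=\mathbb ES_k^-\le2^{-(k+1)p}$. ☐

**Proposition 2.1.** *The following assertions are equivalent:*

(a) *$\alpha(x)=\beta(x)$ for every $x\in X$;*

(b) *$\bar y\in\operatorname{int}(K^\circ+L^\perp)$ for the norm of $Y$;*

(c) *Condition S holds.*

*In this case $\beta(x)$ is attained when finite. If $p\ge2$, they are also equivalent to Condition S′.*

*Proof.* Assume (c). We first show that there is $C_1>0$ with
$$\|l\|\le C_1\big(\|l^-\|+\pi(l)^+\big)\qquad\forall\,l\in L.\tag{5}$$
Otherwise there are $l_n\in L$ with $\|l_n\|=1$ and $\|l_n^-\|+\pi(l_n)^+\to0$. Then $\mathbb E[\bar y|l_n|]=\pi(l_n)+2\mathbb E[\bar yl_n^-]\to0$. So $l_n\to0$ in probability and, being bounded in $X$, also in $\mathbb L^1$. The elements $l_n-\mathbb El_n$ of $\operatorname{cl}\mathcal S$ then contradict Condition S.

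(c) ⇒ (a). Let $\alpha(x)<\infty$. By (5) the sequence in (1) is bounded. A weak cluster point $l\in L$ satisfies $l\ge x$ and $\pi(l)\le\alpha(x)$. This gives (a) and the attainment.

(c) ⇒ (b). Let $z\in Y$ with $\|z\|\le1/C_1$. Since $\pi(l)^+\le\pi(l)+\|\bar y\|\|l^-\|$, inequality (5) yields
$$-\langle l,\bar y+z\rangle\le(1+\|\bar y\|)\|l^-\|\qquad\forall\,l\in L.$$
By the Hahn–Banach theorem, some $y\in\bar y+z+L^\perp$ satisfies $-\langle x,y\rangle\le(1+\|\bar y\|)\|x^-\|$ on $X$. Hence $y\ge0$.

Assume now that (c) fails, and take $S_k$ and $B_k$ from Lemma 2.1. If $\bar y\pm z\in y_\pm+L^\perp$ with $y_\pm\ge0$, then
$$\pm\langle S_k,z\rangle=\langle S_k,y_\pm\rangle-\pi(S_k)\ge-(1+\|y_\pm\|)\,2^{-(k+1)p}.$$
So (b) would make the unbounded sequence $(2^{(k+1)p}S_k)$ weakly bounded. Therefore (b) fails.

To see that (a) fails, consider
$$x:=\sum_{k\ge1}\big(1_{B_k}S_k^+-S_k^-\big).$$
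By independence $\|1_{B_k}S_k^+\|\le2^{-k}$, so the series converges in $X$. Its $k$th term is at most $S_k$, whence $\alpha(x)\le\sum_k\pi(S_k)<\infty$.

Suppose that $l\in L$ and $l\ge x$. Let $l_k$ be the part of (2) with indices in $J_k$, so that $\|l_k\|\to0$. Put $V_k:=l-l_k+\sum_{j\ge1,\,j\ne k}S_j^-$. Then $\|V_k\|\le\|l\|+1$, and $l_k\ge S_k-V_k$ on $B_k$. The pair $(V_k,1_{B_k})$ is independent of $(l_k,S_k)$. Conditioning and using Hölder's inequality, we get
$$l_k\ge S_k-\mathbb E[V_k\mid B_k]\ge S_k-(\|l\|+1)\,\mathbb P(B_k)^{-1/p}.$$
By (4), $\|l_k\|\ge1/2$ for large $k$, a contradiction. Hence $\beta(x)=\infty$.

The last assertion is proved in (A2) of the appendix. ☐

That an interiority condition implies (a) is classical; see Shapiro [13] and Zălinescu [15]. In finite dimensions, (b) follows from Conditions A.1 and A.3 for a closed cone (Zălinescu [14, (6)]). The new point is that in the present model (b) is necessary, so no weaker hypothesis can replace it.

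For $p=2$ and $\|\varepsilon_i\|=1$, Carassus and Rásonyi [1] obtained (a) under assumptions that include $\sup_i\mathbb E|\varepsilon_i|^3<\infty$. This bound implies Condition S′, because $2\mathbb E\varepsilon_i^\pm=\mathbb E|\varepsilon_i|\ge1/\mathbb E|\varepsilon_i|^3$. It is not necessary, since symmetric $\varepsilon_i$ always satisfy Condition S′. Duality in more general large markets, with the whole cone of superhedgeable claims closed, is found in Cuchiero et al. [4].

By Proposition 2.1, identically distributed returns produce no gap when $p\ge2$. The number $2$ cannot be lowered.

**Example 2.1.** Let $1<p<2$ and $H_0:=1$. For $k\ge1$ choose successively an integer $n_k$ and $H_k>H_{k-1}$ such that
$$(2^{-k}n_k)^{1/p}\ge kd_k,\quad\text{where } d_k:=\sqrt{n_k}\,H_{k-1}+1,\qquad\text{and}\qquad H_k^{p-1}\ge n_k .$$
Let the $\eta_i$ be independent, equal to $H_k$ with probability $2^{-k}H_k^{-p}$ for $k\ge1$ and to $0$ otherwise. Take $R_i:=\eta_i-\mathbb E\eta_i$. Condition S′ holds.

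Put $S:=\sum_{i\le n_k}R_i$ and $V:=\sum_{i\le n_k}\eta_i1_{\{\eta_i\ge H_k\}}\ge0$. Then $\mathbb EV\le1$, so $\|S-V\|\le\|S-V\|_2\le d_k$. Also $\|V\|\ge(2^{-k}n_k)^{1/p}\ge kd_k$. Hence $\|S^-\|\le d_k$ and $\|S\|\ge(k-1)d_k$. So Condition S fails and there is a duality gap.

**3. On hedging prices.** Denote by $\widetilde M$ the set of finite a.s. limits of sequences from $M$, and by $M_r$ the closure of $M$ in $\mathbb L^r$, $1\le r\le p$. Thus $L=M_p$. Let
$$\mathcal H_i:=\{\eta=1+hR_i\mid h\in\mathbb R,\ \operatorname{ess\,inf}\eta=0\}.$$
This set has at most two elements. They are the most leveraged positions in the $i$th asset that cost $1$ and never become negative.

**Lemma 3.1.** (i) *$\widetilde M\cap\mathbb L^r=M_r$ for $1\le r\le p$.*

(ii) *If $0\le l\in\widetilde M$, then $l=c+\sum_i\xi_i$, where $c=\operatorname{ess\,inf}l$, $\xi_i\in\operatorname{span}\{1,R_i\}$ and $\operatorname{ess\,inf}\xi_i=0$. If $l\ge g(R_i)$ for a Borel function $g$, then $c+\xi_i\ge g(R_i)$.*

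(iii) *Let $0\le\xi_i\in\operatorname{span}\{1,R_i\}$ and $\sum_i\pi(\xi_i)<\infty$. Then $\sum_i\xi_i\in L$ if and only if $\sum_i\mathbb E\xi_i^p<\infty$.*

(iv) *If $\alpha(x)<\infty$, there is $l\in\widetilde M$ with $l\ge x$ and $\mathbb E[\bar yl]\le\alpha(x)$.*

*Proof.* Let $c_n+\sum_ih_i^nR_i\to l$ a.s., the sums being finite. The set of points of $\mathbb R^{\mathbb N}$ where these affine functions converge has full measure for the law of $(R_i)$. By Fubini's theorem it contains two points that differ exactly in the $i$th coordinate. So $h_i^n$ converges to some $h_i$, and for every $N$
$$l-\sum_{i\le N}h_iR_i\quad\text{is }\sigma(R_i\mid i>N)\text{-measurable}.\tag{6}$$

(i) If $l\in\widetilde M\cap\mathbb L^r$, then $\mathbb E[l\mid\mathcal F_N]\in M$ by (6), and these variables converge to $l$ in $\mathbb L^r$. The other inclusion is clear.

(ii) Essential infima of independent variables add. So each $h_iR_i$ is bounded below, and we put $\xi_i:=h_iR_i-\operatorname{ess\,inf}(h_iR_i)$. The variables $l-\sum_{i\le N}\xi_i$ decrease and have essential infimum $c$. By (6) and the zero–one law their limit is a constant. It lies between $c$ and $l$, so it equals $c$. Finally, $l-\xi_i$ is independent of $R_i$ and has essential infimum $c$, which gives the last assertion.

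(iii) Necessity follows from $(\sum\xi_i)^p\ge\sum\xi_i^p$. Conversely, $\sum\xi_i<\infty$ a.s. because $\bar y>0$, so $\sum\mathbb E\min(1,\xi_i)<\infty$ by the three-series theorem. As $\xi_i\le\min(1,\xi_i)+\xi_i^p$, we get $\sum\mathbb E\xi_i<\infty$. By (11) the sum is in $X$, and by dominated convergence the series converges in $X$.

(iv) In (1) we may assume that $Z:=\sum_n(x-l_n)^+\in X$. Then $l_n\ge x-Z$, $\liminf l_n\ge x$, and $(l_n)$ is bounded in $\mathbb L^1(\bar y\,d\mathbb P)$. By the theorem of Komlós [7], an $\mathbb L^1$-bounded sequence has a subsequence whose arithmetic means converge a.s. to an integrable limit. Fatou's lemma shows that this limit is as required. ☐

Note that a nonzero $\xi_i$ in (ii) equals $t_i\eta_i$ with $t_i=\pi(\xi_i)>0$ and $\eta_i\in\mathcal H_i$.

For centered returns, the gap always disappears if $M$ is closed in $\mathbb L^1$ instead of $X$.

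**Corollary 3.1.** *If the returns are centered, then $\alpha(x)=\inf\{\mathbb El\mid l\in M_1,\ l\ge x\}$ for every $x\in X$.*

*Proof.* The inequality $\ge$ follows from (iv) and (i). Let $x\le l\in M_1$ and $y\in\mathcal P$. The variables $l_N:=\mathbb E[l\mid\mathcal F_N]\in M$ converge a.s. to $l$. They are bounded below by $-\sup_N\mathbb E[\,|x|\mid\mathcal F_N]$, which is in $X$ by Doob's inequality. By Fatou's lemma, $\langle x,y\rangle\le\liminf\langle l_N,y\rangle=\mathbb El$. ☐

**Lemma 3.2.** *Let $0\le l\in L$ and $w>\operatorname{ess\,inf}l$. For $i$ in a set $J$, let $\eta_i\in\mathcal H_i$ and $1\le u_i\in\operatorname{supp}\eta_i$ be such that $l\ge w$ on $\{\eta_i>u_i/2\}$. Then $\sum_{i\in J}u_i^{-p}\,\mathbb E\eta_i^p<\infty$.*

*Proof.* Write $l=c+\sum\xi_i$ as in Lemma 3.1(ii), and $\xi_i=a_i+g_i\eta_i$ for $i\in J$. That lemma gives $a_i+g_iu_i\ge w-c$.

If $g_i\le0$, then $\pi(\xi_i)=a_i+g_i\ge w-c$. This happens only finitely often, because $\sum\pi(\xi_i)\le\pi(l)$. If $g_i>0$, then $a_i=\operatorname{ess\,inf}\xi_i=0$, so $\xi_i\ge(w-c)\eta_i/u_i$. The conclusion follows from $\sum\mathbb E\xi_i^p\le\mathbb El^p$. ☐

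For $C\ge1$ put
$$\tau_i(C):=\sup\big\{u^{-p}\,\mathbb E\eta^p\ \big|\ \eta\in\mathcal H_i,\ u\in\operatorname{supp}\eta,\ u\ge C,\ \mathbb E\eta^p\ge Cu^{p-1}\big\},$$
with $\tau_i(C):=0$ if there is no such pair $(\eta,u)$. The payoffs $u$ involved here are of intermediate size: large compared with the price $1$, but small compared with $(\mathbb E\eta^p)^{1/(p-1)}$. Each $\tau_i(C)$ is finite.

*Condition T.* There is $C\ge1$ such that $\sum_i\tau_i(C)<\infty$.

The form of this condition is suggested by the inclusion criteria for modular sequence spaces; see Musielak [9].

**Proposition 3.1.** *One has $\alpha(x)=\beta(x)$ for every bounded claim $x$ if and only if Condition T holds. If it fails, then for every $\delta\in(0,1)$ there is an event $B$ with $\alpha(1_B)\le\delta$ and $\beta(1_B)=1$.*

*Proof.* Assume Condition T. By translation and scaling we may take $0\le x\le1$. Lemma 3.1(iv) and (ii) give
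$$x\le c+\sum_it_i\eta_i,\qquad c+\sum_it_i\le\alpha(x),$$
with $c\ge0$, $t_i>0$ and $\eta_i\in\mathcal H_i$, zero terms being omitted.

Let $u_i$ be the least point of $\operatorname{supp}\eta_i\cap[C,\infty)$ and $g_i:=\min(t_i,1/u_i)$. If there is no such point, let $g_i:=0$. Then
$$\min(1,t_i\eta_i)\le Ct_i+g_i\eta_i,\qquad g_i^p\,\mathbb E\eta_i^p\le Ct_i+\tau_i(C).$$
For the first inequality, distinguish the cases $\eta_i<C$ and $\eta_i\ge u_i$. For the second, use $g_i^p\le t_iu_i^{1-p}$ when $\mathbb E\eta_i^p<Cu_i^{p-1}$, and $g_i^p\le u_i^{-p}$ otherwise.

By Lemma 3.1(iii),
$$l_N:=c+\sum_{i\le N}t_i\eta_i+\sum_{i>N}(Ct_i+g_i\eta_i)\in L .$$
Since $x\le1$ and $\min(1,\cdot)$ is subadditive on $\mathbb R_+$, we have $l_N\ge x$. Hence $\beta(x)\le\alpha(x)+C\sum_{i>N}t_i$ for every $N$, and so $\beta(x)=\alpha(x)$.

Assume now that Condition T fails, and let $C_k:=2^{k+2}/\delta$ for $k\ge1$. Each series $\sum_i\min(1,\tau_i(C_k))$ diverges. So we can choose disjoint finite sets $J_k$ and, for $i\in J_k$, pairs $(\eta_i,u_i)$ as in the definition of $\tau_i(C_k)$, such that
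$$1\le\sum_{i\in J_k}\lambda_i\le2,\qquad\text{where }\lambda_i:=\min(1,u_i^{-p}\,\mathbb E\eta_i^p).$$
The two restrictions on $u_i$ give $1/u_i\le\lambda_i/C_k$.

Let $J:=\bigcup_kJ_k$ and $B:=\bigcup_{i\in J}\{\eta_i>u_i/2\}$. From $1_B\le\sum_{i\in J}2\eta_i/u_i$ we obtain $\alpha(1_B)\le\sum_k4/C_k=\delta$. By Lemma 3.2, every $l\in L$ with $l\ge1_B$ satisfies $l\ge1$. Thus $\beta(1_B)=1$. ☐

Finite duality gaps are well known in infinite linear programming; see Zălinescu [15] for Gale's example. The following one occurs under all of Conditions A.1, A.2, A.3 and B.3′.

**Example 3.1.** Let the $\eta_i$ be independent. Let $\eta_i$ take each of the values $v=4^i$ and $v=4^{i(i+1)}$ with probability $1/(2v)$, and be $0$ otherwise. Put $R_i:=\eta_i-1$ and $B:=\{\eta_i>0\text{ for some }i\}$. For every $p>1$ we have $4^{-ip}\,\mathbb E\eta_i^p\to\infty$, so $\beta(1_B)=1$ by Lemma 3.2. On the other hand $1_B\le\sum4^{-i}\eta_i$, so $\alpha(1_B)\le1/3$.

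With $D_i:=\{\eta_i=4^i,\ \eta_j=0\ \forall j\ne i\}$, the function
$$y:=\frac{2}{3\,\mathbb P(\Omega\setminus B)}1_{\Omega\setminus B}+\sum_i\frac{4^{-i}}{\mathbb P(D_i)}1_{D_i}$$
is bounded by $3$, belongs to $\mathcal P$, and satisfies $\langle1_B,y\rangle=1/3$. So both problems have optimal solutions, with values $1/3$ and $1$.

Zălinescu [14, Example 3.2] disproved two assertions of Clark [2] by a single example. Lemma 6 of Clark [2] says that, for $x\notin L$, every number strictly between $-\beta(-x)$ and $\beta(x)$ equals $\langle x,y\rangle$ for some $y\in\mathcal P$. Theorem 7 of Clark [2] says, among other things, that $\langle x,\cdot\rangle$ is constant on $\mathcal P$ exactly when $\beta(x)=-\beta(-x)$. In our model the two assertions behave differently.

**Corollary 3.2.** *The first assertion holds for all claims if and only if Condition S holds. The second always holds.*

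*Proof.* The set $\{\langle x,y\rangle\mid y\in\mathcal P\}$ is an interval with endpoints $-\alpha(-x)$ and $\alpha(x)$, and $\alpha=\beta$ on $L$. So the first statement follows from Proposition 2.1.

If $\beta(x)=-\beta(-x)$, this interval is a point. Conversely, assume that it is a point. If $x$ were not in the closure of $M$ in $\mathbb L^1(\bar y\,d\mathbb P)$, there would be $z$ with $|z|\le1$, $\bar yz\in L^\perp$ and $\langle x,\bar yz\rangle\ne0$. This is impossible, because $\bar y(1+z)\in\mathcal P$. Hence $x\in\widetilde M\cap X=L$, and $\beta(x)=\pi(x)=-\beta(-x)$. ☐

**4. On the dependence on the exponent.** In this section the returns are bounded and centered. The same market can then be considered for every $p\in(1,\infty)$, and Conditions A.1, A.2, A.3 and B.3′ always hold. We write $\alpha_p$ and $\beta_p$ for the two values.

**Proposition 4.1.** *The set $\Lambda:=\{p\in(1,\infty)\mid\alpha_p=\beta_p\text{ on }\mathbb L^p\}$ is an $F_\sigma$ set. For a bounded claim $x$, the function $p\mapsto\beta_p(x)-\alpha_p(x)$ is bounded, nonnegative, nondecreasing and zero on $\Lambda$.*

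*Proof.* By Proposition 2.1,
$$\Lambda=\bigcup_{n\ge1}\ \bigcap_{S\in\mathcal S}\{p\mid\|S\|_p\le n\|S^-\|_p\},$$
and the norms are continuous in $p$. By Corollary 3.1, $\alpha_p(x)$ does not depend on $p$. The spaces $M_p$ decrease as $p$ increases, and $\beta_p(x)\le\|x\|_\infty$. ☐

We shall see that there are no other restrictions. The next lemma serves to make the gaps finite. By a *coin* we mean a return equal to $\pm1$ with probability $1/2$ each.

**Lemma 4.1.** *Assume that infinitely many returns are coins and that Condition S fails for $p$. Then there is $x\in\mathbb L^p$ with $\alpha_p(x)\le0$ and $\beta_p(x)=1$.*

*Proof.* Denote the coins by $\rho_1,\rho_2,\ldots$. They satisfy Condition S by symmetry, so by (A4) the other returns do not. Apply Lemma 2.1 to the other returns and put $W:=\sum_kS_k$. By (3), $W\in M_1$, $\mathbb EW=0$ and $W^-\in\mathbb L^p$. If $W$ were in $\mathbb L^p$, the series would converge there by martingale convergence, contrary to $\|S_k\|=1$. So $W^+\notin\mathbb L^p$.

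Let $T:=\sum_j\rho_j/j$, which converges in $\mathbb L^p$, and
$$x:=\min(1,T+W).$$
Then $x\in\mathbb L^p$, $\beta_p(x)\le1$, and $\alpha_p(x)\le0$ by Corollary 3.1. Let $x\le l\in M_p$. We have to show that $\mathbb El\ge1$. Write $l=G+l'$, where $G=\sum_jg_j\rho_j$ and $l'\in\mathbb L^p$ depends only on the other returns.

Fixing the values of those returns, by Fubini's theorem we find a constant $a$ with $G-\min(0,T)\ge-a$. For large $N$, the absolute values of the remainders of $G$ and $T$ after $N$ terms have sum at most $1$ with positive probability. Therefore
$$\sum_{j\le N}g_js_j-\min\Big(0,\sum_{j\le N}\frac{s_j}{j}\Big)\ge-a-1\qquad\forall\,s\in\{-1,1\}^N .$$

We use the familiar rounding argument of Shapley–Folkman type. Given $s\in[-1,1]^N$, consider the section of the cube on which both linear forms have the same values as at $s$. An extreme point of this section has at most two coordinates different from $\pm1$. Rounding them, we get
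$$\max_{\theta\in[0,1]}\sum_{j\le N}\Big(g_j-\frac\theta j\Big)s_j\ge-a'\qquad\forall\,s\in[-1,1]^N,$$
where $a':=a+3+2\sup_j|g_j|$. By the minimax theorem, $\sum_{j\le N}|g_j-\theta_N/j|\le a'$ for some $\theta_N\in[0,1]$. A cluster point $\theta$ of $(\theta_N)$ satisfies $\sum_j|g_j-\theta/j|\le a'$.

Put $U:=G-\theta T=\sum_j(g_j-\theta/j)\rho_j$. Its partial sums satisfy $|U-U_N|\le\gamma_N$ with constants $\gamma_N\to0$. Thus
$$l'+U_N+\gamma_N+\theta T\ge\min(1,T+W).$$
The variable $\sum_{j>N}\rho_j/j$ has support $\mathbb R$, because $\sum1/j=\infty$ and $\sum1/j^2<\infty$. It is independent of $l',W,\rho_1,\ldots,\rho_N$. By continuity we may therefore replace $T$ by $1-W$ in the last inequality. Letting $N\to\infty$, we obtain
$$l'+U\ge1-\theta+\theta W.$$
Since $W^+\notin\mathbb L^p$, it follows that $\theta=0$, and so $l=l'+U\ge1$. ☐

**Proposition 4.2.** *Let $\Lambda\subset(1,\infty)$ be an $F_\sigma$ set, and let $f\colon(1,\infty)\to\mathbb R_+$ be bounded, nondecreasing and zero on $\Lambda$. Then there are independent centered returns, each taking at most six values, and a bounded claim $\bar x$, such that for every $p\in(1,\infty)$:*

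(i) *if $p\in\Lambda$, then $\alpha_p=\beta_p$ on $\mathbb L^p$; if $p\notin\Lambda$, then some claim in $\mathbb L^p$ has a finite positive gap;*

(ii) *$\alpha_p=\beta_p$ on $\mathbb L^\infty$ if and only if $f(p)=0$;*

(iii) *$\beta_p(\bar x)-\alpha_p(\bar x)=f(p)$.*

*Proof.* The market consists of infinitely many coins and two countable families, all returns being independent. To each member of the two families we attach a weight $\kappa>0$, the sum of all the weights being at most $1/12$. That member will be nonzero with probability at most $6\kappa$.

*The first family.* Write $\Lambda=\bigcup_n\Lambda_n$, with $\Lambda_n$ increasing and closed in $(1,\infty)$. For $n\ge1$ and $r\in(1,\infty)\setminus\Lambda_n$ choose $H=H(n,r)>1$ such that
$$nH^{-|p-r|}\le1\qquad\forall\,p\in\Lambda_n\cup\{1\}.$$
For each $n$ retain countably many $r$ for which the open intervals $\{p\mid H^{|p-r|}<2\}$ cover $(1,\infty)\setminus\Lambda_n$. To each retained pair $(n,r)$ associate a return $R$ with the following law, the remaining mass being at $0$:

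| value | $1$ | $-1$ | $H$ | $H^2$ | $-H^2$ |
|---|---|---|---|---|---|
| probability | $\kappa$ | $\kappa(1+nH^{1-r})$ | $\kappa nH^{-r}$ | $\kappa H^{-2r}$ | $\kappa H^{-2r}$ |

This return is centered, and with $z:=H^{p-r}$,
$$\frac{\mathbb E(R^+)^p}{\mathbb E(R^-)^p}=\frac{1+nz+z^2}{1+nH^{1-r}+z^2}\in\Big[\frac12,\ 1+nH^{-|p-r|}\Big].$$
If $p\in\Lambda_m$, the ratio is at most $2$ for $n\ge m$ and at most $m$ for $n<m$. If $p\notin\Lambda$, then for every $n$ some retained pair has $1/2<z<2$, and its ratio is at least $n/12$. So this family satisfies Condition S′ exactly when $p\in\Lambda$.

*The second family.* If $f\equiv0$, omit this family and take $\bar x:=0$. Otherwise let $p_0:=\inf\{r\mid f(r)>0\}$. Let $D=\{d_1,d_2,\ldots\}$ be a dense subset of $(1,\infty)$ that contains all discontinuity points of $f$, and also $p_0$ if $p_0>1$. Let $(r_i)$ list each point of $D\cap\{f>0\}$ infinitely often. Choose $q_i\in(1,r_i)$ such that $r_i-q_i\le1/i$ and $d_1,\ldots,d_i\notin(q_i,r_i)$. Then
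$$\{i\mid q_i<p,\ f(r_i)>f(p)+\delta\}\ \text{ is finite for all }p>1,\ \delta>0,\tag{7}$$
$$\{i\mid q_i<p\}\ \text{ is finite if }f(p)=0.\tag{8}$$
Indeed, the indices in either set satisfy $q_i<p<r_i$. If $p\in D$, only finitely many indices do so. If $p\notin D$, then $r_i-p$ is bounded away from $0$ on the set. In (7) this is because $f$ is continuous at $p$, and in (8) because $p<p_0\le r_i$. Since $r_i-q_i\to0$, the set is again finite.

Put $n_i:=2^{i+1}$, let $\kappa_i$ be the weight of the $i$th member, and choose $H_i>n_i$ with $\kappa_iH_i^{r_i-q_i}\ge n_i^{\,i}$. The $i$th member $R_i$ takes

- each value $v\in\{1,\,n_i-1,\,H_i\}$ with probability $\kappa_iv^{-q_i}$,
- the value $-1$ with probability $\kappa_i\sum_vv^{1-q_i}$,
- the value $0$ otherwise.

It is centered, and $\eta_i:=1+R_i\in\mathcal H_i$. Moreover,
$$p\le q_i\ \Rightarrow\ \kappa_i\le\mathbb E(R_i^\pm)^p\le3\kappa_i\ \text{ and }\ \mathbb E\eta_i^p<2^p,\tag{9}$$
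$$p\ge r_i\ \Rightarrow\ \mathbb E\eta_i^p\ge n_i^{\,i}.\tag{10}$$

*Proof of* (i). Let $p\in\Lambda$. Then $f(p)=0$, so by (8) and (9) the second family also satisfies Condition S′. By (A3) and (A4) the whole market satisfies Condition S, and Proposition 2.1 applies. If $p\notin\Lambda$, then Condition S′ fails, hence so does Condition S, and Lemma 4.1 applies.

*Proof of* (iii). We may assume $f\not\equiv0$. Here $i$ runs over the second family. For $v,c\ge0$ define
$$\psi(v):=\int_0^v\Big(1-\sum_{f(r_i)>s}\frac1{n_i}\Big)^{-1}ds,\qquad w_i:=\psi(f(r_i)),\qquad \phi(c):=c+\sum_i\frac{(w_i-c)^+}{n_i}.$$
Since $\sum1/n_i=1/2$, both functions are increasing and bi-Lipschitz. Almost everywhere $\phi'(c)=1-\sum_{w_i>c}1/n_i$, so $\phi(\psi(v))-\phi(0)=v$. Consider the bounded claim and the hedges
$$\bar x:=\sup_iw_i1_{\{\eta_i\ge n_i\}},\qquad l_c:=c+\sum_i\frac{(w_i-c)^+}{n_i}\,\eta_i\quad(c\ge0).$$
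Then $\bar x\le l_c\in M_1$ and $\mathbb El_c=\phi(c)$.

Conversely, let $\bar x\le l\in M_1$ and $c:=\operatorname{ess\,inf}l$. The components $\xi_i=a_i+g_i\eta_i$ from Lemma 3.1(ii) satisfy $a_i\ge0$ and $a_i+g_in_i\ge(w_i-c)^+$. Hence $\mathbb E\xi_i\ge(w_i-c)^+/n_i$, and so $\mathbb El\ge\phi(c)$. By Corollary 3.1, $\alpha_p(\bar x)=\phi(0)$.

Put $c_p:=\psi(f(p))$. If $c>c_p$, then by (7) and (9) we have $\mathbb E\eta_i^p<2^p$ for all but finitely many $i$ with $w_i>c$. So $l_c\in M_p$ by Lemma 3.1(iii). It follows that $\beta_p(\bar x)\le\phi(c_p)$.

Suppose that $\bar x\le l\in M_p$ and $c:=\operatorname{ess\,inf}l<c_p$. Either $p\in D$ or $f$ is continuous at $p$, so there is $r\in D$ with $r\le p$ and $w:=\psi(f(r))>c\ge0$. For the infinitely many $i$ with $r_i=r$, we have $l\ge w$ on $\{\eta_i\ge n_i\}=\{\eta_i>n_i/2\}$. Then (10) contradicts Lemma 3.2.

Thus every $l\in M_p$ with $l\ge\bar x$ has $\mathbb El\ge\phi(c_p)$. Consequently
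$$\beta_p(\bar x)-\alpha_p(\bar x)=\phi(c_p)-\phi(0)=f(p).$$

*Proof of* (ii). If $f(p)>0$, use (iii). Let $f(p)=0$. Apart from the $\eta_i$ of the second family, all elements of the sets $\mathcal H_i$ of our market are bounded by $2$. By (8) and (9), $\mathbb E\eta_i^p<2^p$ for all but finitely many members of the second family. Hence only finitely many $\tau_i(2^p)$ are nonzero, and Proposition 3.1 applies. ☐

The choice $\Lambda=\mathbb Q\cap(1,\infty)$, $f=0$ gives the market announced in the Introduction.

**Appendix.** We gather here the estimates used above.

(A1) For $1<p<\infty$ there is a constant $C_p$ with the following two properties. If $\xi_1,\ldots,\xi_n$ are independent and nonnegative, then (Rosenthal [11]; see also Pinelis and Utev [10] for sharp constants in related inequalities)
$$\mathbb E\Big(\sum\xi_i\Big)^p\le C_p\Big[\Big(\sum\mathbb E\xi_i\Big)^p+\sum\mathbb E\xi_i^p\Big].\tag{11}$$
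If they are independent and centered, then (Hoffmann-Jørgensen [6]; see Ledoux and Talagrand [8, Theorem 6.20])
$$\Big\|\sum\xi_i\Big\|_p\le C_p\Big[\Big\|\sum\xi_i\Big\|_1+\big\|\max_i|\xi_i|\big\|_p\Big].\tag{12}$$

(A2) *For $p\ge2$, Condition S′ implies Condition S.* We use a convexity device of the kind found in Figiel et al. [5]. Let $S=\sum_{i\le n}\xi_i$ with $\xi_i=h_i\varepsilon_i$ and $\|S^-\|=1$, and let $Z_i:=\sum_{j\le i}\xi_j$. By Jensen's inequality $\mathbb EZ_i^+=\mathbb EZ_i^-\le\mathbb ES^-\le1$, so $\mathbb P(Z_i\le2)\ge1/2$.

Put $\Phi(t):=((2-t)^+)^p$. For $s\le2$ the function $t\mapsto\Phi(s+t)-(t^-)^p$ is convex, as one sees from its second derivative, because $p\ge2$. Hence $t\mapsto\mathbb E\Phi(Z_{i-1}+t)-\frac12(t^-)^p$ is convex. Jensen's inequality for $\xi_i$ gives
$$\mathbb E\Phi(Z_i)\ge\mathbb E\Phi(Z_{i-1})+\tfrac12\mathbb E(\xi_i^-)^p.$$
Summing, $\sum\mathbb E(\xi_i^-)^p\le2\,\mathbb E\Phi(S)\le2\cdot3^p$. Condition S′ now bounds $\sum\mathbb E|\xi_i|^p$ independently of $S$. As $\|S\|_1\le2$, inequality (12) bounds $\|S\|$.

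(A3) *For a family of centered returns with $\sum_i\mathbb P(R_i\ne0)\le1/2$, Condition S′ implies Condition S for every $p>1$.* Let $S=\sum\xi_i$ be a finite sum with $\xi_i=h_iR_i$. Restricting to the events where exactly one return is nonzero gives
$$\mathbb E(S^-)^p\ge\tfrac12\sum\mathbb E(\xi_i^-)^p.$$
Let $\nu$ be the number of nonzero returns; then $\mathbb Ee^\nu\le e^{(e-1)/2}$. From $|S|^p\le\nu^{p-1}\sum|\xi_i|^p$ and independence we obtain
$$\mathbb E|S|^p\le\mathbb E(1+\nu)^{p-1}\sum\mathbb E|\xi_i|^p.$$
Condition S′ makes the two sums comparable.

(A4) *If the returns are split into two families that both satisfy Condition S, then the whole market satisfies it.* For independent centered $S_1$ and $S_2$, Jensen's inequality gives $\|(S_1+S_2)^-\|\ge\max(\|S_1^-\|,\|S_2^-\|)$. The assertion follows by the triangle inequality.

**References**

[1] Carassus, L., M. Rásonyi. 2020. Risk-neutral pricing for arbitrage pricing theory. *J. Optim. Theory Appl.* **186** 248–263. arXiv:1904.11252.

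[2] Clark, S. A. 2000. Arbitrage approximation theory. *J. Math. Econom.* **33**(2) 167–181.

[3] Clark, S. A. 2003. An infinite-dimensional LP duality theorem. *Math. Oper. Res.* **28**(2) 233–245.

[4] Cuchiero, C., I. Klein, J. Teichmann. 2017. A fundamental theorem of asset pricing for continuous time large financial markets in a two filtration setting. arXiv:1705.02087.

[5] Figiel, T., P. Hitczenko, W. B. Johnson, G. Schechtman, J. Zinn. 1997. Extremal properties of Rademacher functions with applications to the Khintchine and Rosenthal inequalities. *Trans. Amer. Math. Soc.* **349** 997–1027.

[6] Hoffmann-Jørgensen, J. 1974. Sums of independent Banach space valued random variables. *Studia Math.* **52** 159–186.

[7] Komlós, J. 1967. A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* **18** 217–229.

[8] Ledoux, M., M. Talagrand. 1991. *Probability in Banach Spaces*. Springer-Verlag, Berlin.

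[9] Musielak, J. 1983. *Orlicz Spaces and Modular Spaces*. Lecture Notes in Mathematics, Vol. 1034. Springer-Verlag, Berlin.

[10] Pinelis, I. F., S. A. Utev. 1985. Estimates of the moments of sums of independent random variables. *Theory Probab. Appl.* **29** 574–577.

[11] Rosenthal, H. P. 1970. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

[12] Ross, S. A. 1976. The arbitrage theory of capital asset pricing. *J. Econom. Theory* **13** 341–360.

[13] Shapiro, A. 2001. On duality theory of conic linear problems. *Semi-Infinite Programming (Alicante 1999)*. Kluwer, Dordrecht, The Netherlands, 135–165.

[14] Zălinescu, C. 2008. On zero duality gap and the Farkas lemma for conic programming. *Math. Oper. Res.* **33**(4) 991–1001.

[15] Zălinescu, C. 2022. On the duality gap and Gale's example in conic linear programming. arXiv:2205.12631.
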